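# Verdict Reversals of NDCG Type Ranking Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (COLT 2013) proved that NDCG with the logarithmic discount eventually settles on a winner between two substantially different ranking functions. We ask what happens before it settles. If the two ROC curves cross $k$ times, how often can the winner in expectation change as the collection grows? For standard NDCG there is no bound, even for $k=1$: any leaderboards prescribed at the sizes $2,\dots,N$ are realized by ranking functions whose curves cross pairwise exactly once. We then characterize the discounts for which expected DCG never reverses more often than the curves cross. They form an explicit family, described by a model of a user with limited patience. The Zipfian discount $1/r$ is the only power law in the family. Every other power law allows arbitrary leaderboards with one or two crossings. Finally, no member of the family has the consistent distinguishability of Wang et al., although the two properties can be combined up to any fixed number of crossings.

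## 1 Introduction

Ranking functions are often compared on a collection of one size and deployed on a collection of another. A common yardstick is the Normalized Discounted Cumulative Gain (NDCG) [2], which weights the item at rank $r$ by a discount $D(r)$. The standard choice is $D(r)=1/\log(1+r)$.

Wang et al. [1] gave a justification of this choice. They showed that standard NDCG *consistently distinguishes* ranking functions with different Hölder continuous relevance curves: with overwhelming probability, the same function wins on all sufficiently large collections. They suspected that the Zipfian discount $1/r$ lacks this property. Their theorem concerns the final verdict and leaves open how the verdict moves on the way there.

The verdict does move. Hawking and Robertson [3] studied how collection size affects retrieval effectiveness, and Meivar and Avidan [7] extrapolate retrieval scores from small galleries to large ones. Rendle [4] and Krichene and Rendle [5] gave examples in which the expected order of recommenders changes several times as more items are sampled.

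Guarantees are known in special cases. Li et al. [6] showed that dominance between hit-ratio curves survives sampling. For the pass@$k$ statistic of language models, Yang [8, Proposition 2] bounds the number of crossovers by the number of sign changes of a difference of distribution functions. In our setting these results correspond to curves that do not cross, and to the single measure NDCG@1.

When ROC curves cross, each function is better in some part of the list, so some reversals are to be expected. One would like the measure to add no reversals of its own. This suggests three questions, which to our knowledge have not been studied.

- If the ROC curves cross $k$ times, how many times can standard NDCG reverse its verdict?
- Which discounts never reverse more often than the curves cross?
- Can such a discount also have consistent distinguishability?

### 1.1 Our Results

We answer all three questions in the i.i.d. model of [1]. For the uncut discounts considered there, the largest possible number of reversals of expected DCG is as follows.

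| Discount | One crossing | $k\ge2$ crossings |
|---|---|---|
| $1/\log(1+r)$ | unbounded | unbounded |
| $r^{-\beta}$, $0<\beta<1$ | $1$ | unbounded |
| $1/r$ | $1$ | $k$ |
| $r^{-\beta}$, $\beta>1$ | unbounded | unbounded |
| $2^{-r}$ | $1$ | $k$ |

In each unbounded case, the whole leaderboard can be prescribed at every size up to any horizon. This conclusion resembles Saari's theorem on voting paradoxes [18].

We call a discount *stable* if $k$ crossings allow at most $k$ reversals, for every $k$. We determine all stable discounts, assuming only monotonicity. We deduce that stability and consistent distinguishability are incompatible.

The upper bounds apply to NDCG when one normalizes after averaging over queries, or when each query has one relevant item. The lower bounds also hold when each query is normalized separately. For that convention we show that only NDCG@1 is stable. All results concern the signs of score differences. We do not bound their sizes, which can be very small in our constructions.

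The tools are classical: Schoenberg's theory of variation diminishing kernels [10–12] and Kaluza's theorem on reciprocal power series [14].

Section 2 sets up the model and Section 3 states the theorems. The proofs are in Appendices A–E.

## 2 Preliminaries

A *discount* is a nonincreasing, nonconstant function $D:\{1,2,\dots\}\to[0,\infty)$. A dataset $S_n$ consists of $n$ i.i.d. copies of $(X,Y)$, where $Y\in\{0,1\}$ and $p=\Pr[Y=1]\in(0,1)$. A ranking function $f$ sorts the items by decreasing $f(X)$. We assume that $f(X)$ has no atoms. With $y^f_{(r)}$ the label at rank $r$,
$$\mathrm{DCG}(f,S_n)=\sum_{r=1}^n y^f_{(r)}D(r).$$
The largest value over all orderings is $\mathrm{IDCG}(S_n)$, and $\mathrm{NDCG}=\mathrm{DCG}/\mathrm{IDCG}$, with $0/0=0$.

**Definition 1.** The *mean NDCG* of $f$ at size $n$ is $\mathbb E[\mathrm{DCG}/\mathrm{IDCG}]$. Its *pooled NDCG* is $\mathbb E[\mathrm{DCG}]/\mathbb E[\mathrm{IDCG}]$.

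Pooled NDCG is the post-normalization of Jeunen et al. [9]. It orders ranking functions as expected DCG does.

The *depth* of $x$ is $U_f(x)=\Pr[f(X)>f(x)]$, and $U_f(X)$ is uniform on $[0,1]$. The *relevance curve* of $f$ is $u_f(s)=\mathbb E[Y\mid U_f(X)=s]$. Put $C_f(s)=\int_0^su_f$. The *gap* of a pair $f_0,f_1$ is
$$G=C_{f_0}-C_{f_1}.$$
It is Lipschitz and vanishes at $0$ and $1$.

Write $\mathrm{sc}(\cdot)$ for the number of sign changes of a function or sequence, ignoring zeros. We often use that a bound on $\mathrm{sc}$ passes to pointwise limits. The ROC curve of $f$ is $s\mapsto\big((s-C_f(s))/(1-p),\,C_f(s)/p\big)$, so $\mathrm{sc}(G)$ is the number of ROC crossings.

**Definition 2.** The *reversal number* $R_D(k)$ is the supremum, over all distributions and all pairs with $\mathrm{sc}(G)\le k$, of the number of sign changes of the difference in pooled NDCG along $n=2,3,\dots$. Define $R^*_D(k)$ in the same way for mean NDCG. The discount is *stable* if $R_D(k)=k$ for all $k\ge0$.

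Any measurable $u_1,\dots,u_L:[0,1]\to[0,1]$ with common integral $p$ are relevance curves on one distribution. Indeed, given $Y$, draw independent $U_i$ with density $u_i/p$ if $Y=1$ and $(1-u_i)/(1-p)$ if $Y=0$. Then set $X=(U_i)_i$ and $f_i=-U_i$. In particular, every Lipschitz $G$ vanishing at $0$ and $1$ is a positive multiple of a gap: use the curves $\frac12+\epsilon G'$ and $\frac12$.

For $j,l,m\ge0$ define
$$w_j=D(j+1)-D(j+2),\qquad c_l=\sum_{j}(-1)^j\binom lj w_j,\qquad h_j=\frac1{D(1)+\dots+D(j+1)},$$
$$B_m(s)=\mathbb E\,w_{\mathrm{Bin}(m,s)}=\sum_{l=0}^m(-1)^l\binom ml c_l\,s^l. \tag{1}$$
We write $\langle G,B\rangle=\int_0^1G(s)B(s)\,ds$.

**Lemma 1.**

(a) *For a pair with gap $G$, the difference in expected DCG at size $n$ is $n(n-1)\langle G,B_{n-2}\rangle$.*

(b) *Let $u$ be a relevance curve bounded away from $0$ and $1$. Among $m$ independent items, let $J$ count those of depth at most $s$, and $J'$ the relevant ones. Put $\mathcal K_m(s)=\mathbb E[w_Jh_{J'}]$. Then the mean NDCG of the curve $u+\epsilon G'$ at size $n$ has derivative $n(n-1)\langle G,\mathcal K_{n-2}\rangle$ at $\epsilon=0$.*

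**Proposition 1.** *Every discount satisfies $k\le R_D(k)\le R^*_D(k)$.*

Both statements are proved in Appendix B. Thus stable discounts have the fewest reversals that any discount can have.

## 3 Main Results

Section 3.1 treats the logarithmic discount. Section 3.2 characterizes stable discounts, and Section 3.3 compares stability with distinguishability. The last two subsections cover other versions of the measure.

### 3.1 Standard NDCG

**Definition 3.** A discount is *$k$-chaotic* if the following holds for all $L,N\ge2$ and all strict orders $\pi_2,\dots,\pi_N$ of $\{1,\dots,L\}$. There are a distribution and ranking functions $f_1,\dots,f_L$ with polynomial relevance curves such that:

- every two of their ROC curves cross exactly $k$ times;
- for each $2\le n\le N$, both mean and pooled NDCG at size $n$ order the functions according to $\pi_n$.

A $k$-chaotic discount has $R_D(k)=\infty$.

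**Theorem 1.** *The discount $1/\log(1+r)$ is $1$-chaotic.*

The proof is in Appendix A. In particular, two functions with a single crossing can exchange the lead with every added item, for as long as we like. The functions depend on $N$, so there is no conflict with the eventual verdict of [1].

Theorem 1 uses the exact form of the logarithm. An unbounded number of reversals already follows from its slow decay.

**Theorem 2.** *If $R_D(1)<\infty$, then $D(r)-D(\infty)=O(r^{-\epsilon})$ for some $\epsilon>0$.*

The proof is in Appendix E.

### 3.2 Characterization of Stable Discount Functions

Theorem 2 points toward polynomial decay. Among the power laws, $1/r$ is a critical point.

**Theorem 3.** *Let $D(r)=r^{-\beta}$.*

(a) *If $0<\beta<1$, then $R_D(1)=1$ and $D$ is $2$-chaotic.*

(b) *If $\beta=1$, then $D$ is stable.*

(c) *If $\beta>1$, then $D$ is $1$-chaotic.*

The proof is in Appendix A. To describe all stable discounts, consider a user who starts with $K$ units of patience. Each item she reads costs one unit with probability $\Theta$, and she stops when no units are left.

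**Definition 4.** Choose the following parameters, where the set and the sequence may be empty, finite or infinite:

- a set $A$ of positive integers with $\sum_{a\in A}1/a<\infty$;
- a number $\theta\in(0,1]$;
- numbers $0<\beta_1\le\beta_2\le\cdots$ with $\sum_i1/\beta_i<\infty$.

Start from $K=1$. For each $a\in A$ in increasing order, increase $K$ by one with probability $K/a$. Independently, let $\Theta=\theta\exp(-\sum_i\xi_i/\beta_i)$, where the $\xi_i$ are i.i.d. standard exponentials. The resulting *patience discount* is
$$D_{A,\Theta}(r)=\Pr[\mathrm{Bin}(r-1,\Theta)<K].$$

This is the probability that the user reaches rank $r$. We have $K\le a$ when $a$ is processed, and Appendix D shows that the final $K$ is almost surely finite.

**Theorem 4.** *A discount is stable if and only if it equals $\gamma_0+\gamma_1D_{A,\Theta}$ for a patience discount $D_{A,\Theta}$ and constants $\gamma_0\ge0$, $\gamma_1>0$.*

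The proof is in Appendix D. Several familiar measures belong to the family.

| $A$ | $\Theta$ | $D(r)$ |
|---|---|---|
| $\emptyset$ | $e^{-\xi}$ (uniform) | $1/r$ |
| $\emptyset$ | $\theta$ | $(1-\theta)^{r-1}$, rank-biased precision [19] |
| $\emptyset$ | $e^{-\xi/\beta}$ | $\Gamma(1+\beta)\Gamma(r)/\Gamma(r+\beta)$ |
| $\{1,\dots,\kappa-1\}$ | $1$ | $\mathbf 1[r\le\kappa]$, precision at $\kappa$ |
| $\{2,\dots,\kappa\}$ | $1$ | $(\kappa+1-r)_+/\kappa$ |

The third row is a stable substitute for $r^{-\beta}$ with the same rate of decay.

### 3.3 Stability and Consistent Distinguishability

Following [1], a pair is *consistently distinguishable* if one fixed member has strictly larger NDCG on $S_n$ for all $n\ge N$, except with probability $N^{-\omega(1)}$.

**Theorem 5.**

(a) *For every stable discount there are two ranking functions with different $C^\infty$ relevance curves that are not consistently distinguishable.*

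(b) *For every $k\ge1$, the discount*
$$D(r)=\int_0^1(1-x)^{r-1}x^{-3/4}\log^{k+1/2}(1/x)\,dx$$
*has $R_D(j)=j$ for all $j\le k$. It consistently distinguishes every pair whose relevance curves differ on a set of positive measure.*

The proof is in Appendix E. So every discount with the guarantee of [1] sometimes reverses more often than the curves cross, but this can be postponed to arbitrarily many crossings.

### 3.4 Cut-off Versions and Mean NDCG

**Corollary 1.** *The stable discounts with $D(1)=1$ and $D(\kappa)>0=D(\kappa+1)$ are exactly the $D_{A,1}$ with $|A|=\kappa-1$. Standard NDCG@$\kappa$ is not stable for any $\kappa\ge2$.*

*Proof.* Since $D_{A,\Theta}(r)\ge\mathbb E(1-\Theta)^{r-1}$, finite support forces $\Theta=1$. The supremum of the possible values of $K$ is $|A|+1$. For finite $A$ the values of $D_{A,1}$ are rational, whereas standard NDCG@$\kappa$ has $D(1)/D(2)=\log_23$. ∎

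Normalizing each query separately leaves only one stable measure.

**Theorem 6.** *We have $R_D^*(k)=k$ for all $k$ if and only if $D(2)=0$.*

The proof is in Appendix E.

### 3.5 Graded Relevance and a Single Relevant Item

Lemma 1(a) and its proof hold unchanged for graded labels, with $u_f$ the conditional mean gain. Hence $R_D(k)$ is the same for graded labels, if we count crossings of the curves $C_f$.

In the protocol of [4, 5], each query has one relevant item and $n-1$ i.i.d. irrelevant ones. Then IDCG is constant, so mean and pooled NDCG coincide. The relevant item has rank $1+\mathrm{Bin}(n-1,V_f)$, where $V_f$ is the fraction of the irrelevant population scored above it. If $H_f$ is the distribution function of $V_f$ over queries, then
$$\mathbb E\,\mathrm{DCG}=D(n)+(n-1)\langle H_f,B_{n-2}\rangle .$$
Piecewise linear interpolation of $H_{f_0}-H_{f_1}$ adds no sign changes, so the bound $R_D(k)$ applies. The lower bounds apply too, with $H_{f_i}(s)=s+\epsilon G_i(s)$. Thus mean reciprocal rank reverses at most as often as the hit-rate curves $H_f$ cross, while standard NDCG can reverse arbitrarily often after one crossing.

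## A Proof of Theorems 1 and 3: the Key Lemmas

The idea is to find a gap with few crossings that gives an exact tie at every size from $3$ to $N$, and then to perturb it. When all $c_l$ are positive, define a linear functional $\ell$ on polynomials by $\ell(s^l)=1/c_l$. Consider the following condition.

> $(\mathrm P_k)$: All $c_l$ are positive, and $\ell\big((1-s)^kP\big)\neq0$ for every nonzero polynomial $P$ that is nonnegative on $[0,1]$.

**Lemma 2.** *If $k\ge1$ and $(\mathrm P_k)$ holds, then $D$ is $k$-chaotic.*

**Lemma 3.** *The discount $1/\log(1+r)$ satisfies $(\mathrm P_1)$.*

**Lemma 4.** *The discount $r^{-\beta}$ satisfies $(\mathrm P_1)$ if $\beta>1$, and $(\mathrm P_2)$ if $0<\beta<1$.*

*Proof of Theorems 1 and 3.* These lemmas give every assertion of chaos. Theorem 3(b) is a case of Theorem 4.

It remains to show $R_D(1)=1$ for $\beta<1$. Put
$$T(v)=-\log(1-e^{-v})=\sum_{j\ge1}e^{-jv}/j,$$
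a log-convex function of $v>0$. Substituting $e^{-t}=1-e^{-v}$ in $\Gamma(\beta)r^{-\beta}=\int_0^\infty e^{-rt}t^{\beta-1}dt$ gives, for all $\beta>0$,
$$r^{-\beta}=\int_0^\infty(1-e^{-v})^{r-1}\,\frac{e^{-v}T(v)^{\beta-1}}{\Gamma(\beta)}\,dv. \tag{2}$$
For $\beta<1$ the mixing density is log-concave, hence totally positive of order $2$. Lemma 6 in Appendix D now applies. ∎

## B Proofs of the Key Lemmas

We begin with the two statements from Section 2.

*Proof of Lemma 1.* An item of depth $s$ has rank $1+\mathrm{Bin}(n-1,s)$, so
$$\mathbb E\,\mathrm{DCG}=n\int_0^1u_f(s)\,\mathbb ED(1+\mathrm{Bin}(n-1,s))\,ds .$$
Also,
$$\tfrac{d}{ds}\,\mathbb ED(1+\mathrm{Bin}(n-1,s))=-(n-1)B_{n-2}(s). \tag{3}$$
Integration by parts gives (a).

For (b), let $\varphi_y(s)$ be the expected NDCG given that the first item has depth $s$ and label $y$. The law of one item is affine in $u$, so the required derivative is $n\langle G',\varphi_1-\varphi_0\rangle$.

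Slide the first item down the list. NDCG changes only when it passes an item of the opposite label. The change has size $w_Jh_{J'}$, where $J,J'$ refer to the remaining $n-2$ items. Hence $\varphi_0,\varphi_1$ are absolutely continuous, with
$$\varphi_1'=-(n-1)(1-u)\mathcal K_{n-2},\qquad \varphi_0'=(n-1)u\,\mathcal K_{n-2}.$$
Integration by parts gives (b). ∎

*Proof of Proposition 1.* Infinitely many $c_l$ are nonzero. Otherwise $w_j=\sum_l(-1)^l\binom jlc_l$ would be a polynomial in $j$, although it is nonzero and summable. So the $B_m$ span an infinite-dimensional space.

Choose $k+1$ indices $m_i$ and $k+1$ points $s_j\in(0,1)$ for which the matrix $(B_{m_i}(s_j))$ is invertible. A suitable combination $G$ of narrow tent functions at the $s_j$ makes $\langle G,B_{m_i}\rangle$ alternate in sign, and $\mathrm{sc}(G)\le k$. Thus $R_D(k)\ge k$.

For $u\equiv\frac12$, the counts $J,J'$ are independent, so $\mathcal K_m$ is a positive multiple of $B_m$. By Lemma 1(b), the curves $\frac12+\epsilon G'$ and $\frac12$ reproduce under mean NDCG any finitely many nonzero signs of $\langle G,B_m\rangle$, once $\epsilon$ is small. Thus $R_D^*\ge R_D$. ∎

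*Proof of Lemma 2.* We may assume $M=N-2\ge k$. By (1), $B_m$ has degree $m$, and $\ell(B_m)=0$ for $m\ge1$.

The polynomials $P$ of degree at most $M$ that are nonnegative on $[0,1]$ with maximum $1$ form a compact set. By $(\mathrm P_k)$, we can therefore choose distinct $s_1,\dots,s_k\in(0,1)$, close to $1$, such that $\omega(s)=\prod_i(s_i-s)$ satisfies $\ell(\omega P)\ne0$ for all such $P$.

For a polynomial $F$, put $G_F=s(1-s)\omega F$. We claim that the convex cone
$$\big\{(\langle G_F,B_m\rangle)_{m=1}^M:\ F>0\text{ on }[0,1]\big\}$$
is all of $\mathbb R^M$. Otherwise it lies in a closed half-space. Then some nonzero $Q=\sum_{m=1}^Mb_mB_m$ has $\langle G_F,Q\rangle\ge0$ for all positive $F$. By polynomial approximation, $\omega Q\ge0$ on $[0,1]$. Hence $Q=\omega P$ with $P$ nonzero and nonnegative. This contradicts $\ell(Q)=0$.

In particular, there is a positive $F_0$ with $\langle G_{F_0},B_m\rangle=0$ for $1\le m\le M$. We have $\langle G_{F_0},\omega\rangle>0$, and $\omega$ lies in the span of $B_0,\dots,B_M$. So $\langle G_{F_0},B_0\rangle\ne0$. Replace $F_0$ by $-F_0$ if needed to make this number positive.

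Choose numbers $x_{i,n}$ that are ordered in $i$ according to $\pi_n$. By the claim, there are polynomials $F_i$ with $\langle G_{F_i},B_{n-2}\rangle=x_{i,n}$ for $3\le n\le N$. Set
$$G_i=x_{i,2}\,G_{F_0}+\epsilon\,G_{F_i}.$$
For small $\epsilon>0$, the numbers $\langle G_i,B_{n-2}\rangle$ are ordered by $\pi_n$ for all $2\le n\le N$. Also, for $i\ne j$, the difference $G_i-G_j$ is $s(1-s)\omega$ times a polynomial with no zero in $[0,1]$. It therefore has exactly $k$ sign changes.

Take the relevance curves $\frac12+\eta G_i'$ with $\eta>0$ small. Lemma 1(a) gives the required orders for pooled NDCG. Lemma 1(b) at $u\equiv\frac12$ gives them for mean NDCG. ∎

Lemma 3 rests on two claims, proved in Appendix C.

**Claim 1.** *For $D(r)=1/\log(1+r)$ we have $c_l=\int_0^\infty e^{-(l+2)v}F(v)\,dv$, where $F$ is positive and log-convex, and*
$$F'(v)=e^{-v}\int_0^1\frac{1-y}{\Gamma(y)}\,T(v)^{y-2}\,dy. \tag{4}$$

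**Claim 2.** *Let $F$ be positive and log-convex, with $c_l=\int_0^\infty e^{-(l+2)v}F(v)\,dv$ finite for $l\ge0$. Then there is a finite positive measure $\nu$ on $[0,1]$ with $1/c_{l+1}-1/c_l=\int s^l\,d\nu$ for all $l\ge0$.*

*Proof of Lemma 3.* The claims give $\ell((1-s)P)=-\int P\,d\nu$. It suffices to show that $\nu$ has infinite support. If the support were finite, $1/c_l$ would be an affine function of $l$ plus an exponentially small term.

Since $F$ is increasing and log-convex, $b=F(0+)$ is finite and positive. As $v\to0$ we have $T(v)\sim\log(1/v)$, so (4) gives $F'(v)\to0$ and $F'(v)/v\to\infty$. At infinity, $F'(v)=O(e^v)$. Hence $\varepsilon(z)=\int_0^\infty e^{-zv}F'(v)\,dv$ satisfies $z\varepsilon(z)\to0$ and $z^2\varepsilon(z)\to\infty$.

With $z=l+2$, integration by parts gives $zc_l=b+\varepsilon(z)$. Therefore
$$\frac zb-\frac1{c_l}=\frac{z\varepsilon(z)}{b(b+\varepsilon(z))}.$$
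This tends to zero but eventually exceeds $1/z$, which rules out finite support. ∎

We now use *Kaluza's theorem* [14]: if $(F_j)_{j\ge0}$ is positive and log-convex, then $1/\sum_jF_jx^j=b_0-\sum_{j\ge1}b_jx^j$ with all $b_j\ge0$.

*Proof of Lemma 4.* Let $\tau(x)=-\log(1-x)/x=\sum_jx^j/(j+1)$. By Kaluza's theorem, $1/\tau=1-g$, where $g$ has nonnegative coefficients and $g(0)=0$. Hence
$$\tau^{\beta-1}=(1-g)^{1-\beta}=1+\sum_{j\ge1}d_jx^j,$$
with $d_j\ge0$ for $\beta>1$ and $d_j\le0$ for $\beta<1$. Letting $x\uparrow1$ shows that $\sum d_j=\infty$ in the first case. In the second case $\sum|d_j|=1$, and $\sum j|d_j|=\infty$ because $\tau^{\beta-1}/(1-x)\to\infty$.

Put $z=l+1+\beta$. By (2),
$$\Gamma(\beta)c_l=\int_0^1x^{z-1}\tau(x)^{\beta-1}dx=\frac1z+\sum_{j\ge1}\frac{d_j}{z+j}>0.$$
For $\beta>1$, let $k=1$ and let $\psi(z)$ be this expression. For $\beta<1$, let $k=2$ and $\psi(z)=\sum_jj|d_j|/(z+j)$. In both cases $1/c_l=\Gamma(\beta)z^{k-1}/\psi(z)$, and $\psi$ is a Stieltjes function.

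The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [16, Theorems 6.2 and 7.3]. That is,
$$\frac1{\psi(z)}=\alpha+\alpha'z+\int_{(0,\infty)}\frac z{z+\zeta}\,\mu(d\zeta)$$
with $\alpha,\alpha'\ge0$ and $\mu$ a positive measure. Here $\alpha'=0$ because $z\psi(z)\to\infty$, and $\mu\ne0$ because $\psi$ is not constant.

The function $z^k/(z+\zeta)$ is a polynomial in $l$ of degree less than $k$, plus $(-\zeta)^k\int_0^1s^{l+\beta+\zeta}ds$. The coefficient sequence of $(1-s)^kP$ annihilates polynomials in $l$ of degree less than $k$. So
$$\ell\big((1-s)^kP\big)=(-1)^k\,\Gamma(\beta)\int\zeta^k\int_0^1(1-s)^kP(s)\,s^{\beta+\zeta}\,ds\,\mu(d\zeta)\ne0.\qquad∎$$

## C Proof of the Technical Claims in Appendix B

*Proof of Claim 1.* For $0<y<1$ put $V_y(t)=e^{-t}\sum_{j\ge0}t^{y+j-1}/\Gamma(y+j)$. Then
$$\frac1{\log(1+r)}=\int_0^1\sum_{j\ge0}(1+r)^{-y-j}\,dy=\int_0^\infty e^{-rt}\int_0^1V_y(t)\,dy\,dt.$$
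Set $F(v)=\int_0^1V_y(T(v))\,dy$. The substitution $t=T(v)$ gives $D(r)=\int_0^\infty(1-e^{-v})^{r-1}e^{-v}F(v)\,dv$. Taking differences gives the formula for $c_l$.

The derivative of $V_y$ telescopes to $V_y'(t)=-(1-y)e^{-t}t^{y-2}/\Gamma(y)$. Also $T'=-(e^T-1)$ and $1-e^{-T}=e^{-v}$. These identities give (4). They also give, with $(y)_j$ the rising factorial,
$$\frac d{dv}\log V_y(T(v))=(1-y)\,\frac{\sum_jT^j/(2)_j}{\sum_jT^j/(y)_j}.$$

The fraction is the mean of the decreasing sequence $(y)_j/(2)_j$ under weights proportional to $T^j/(y)_j$. Its derivative in $\log T$ is the covariance of that sequence with $j$, which is negative. Since $T$ decreases in $v$, each $V_y\circ T$ is log-convex. By Hölder's inequality, so is their integral $F$. ∎

*Proof of Claim 2.* This is a known continuous form of Kaluza's theorem; see [15]. We include the argument.

For $\delta>0$, the sequence $F_j=\int_0^\delta e^{-2(j\delta+v)}F(j\delta+v)\,dv$ is positive, summable and log-convex. Its Kaluza coefficients satisfy $0\le b_jF_0\le b_0F_j$, so they are summable too. For $c_l^\delta=\sum_jF_je^{-lj\delta}$ we obtain
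$$1/c^\delta_{l+1}-1/c^\delta_l=\sum_{j\ge1}b_j(1-e^{-j\delta})\,(e^{-j\delta})^l .$$
These are the moments of a positive measure on $[0,1]$. As $\delta\to0$ we have $c^\delta_l\to c_l$. So the masses stay bounded, and any weak limit point is the required $\nu$. ∎

## D Proof of the Characterization Theorem

Positive affine changes of $D$ preserve the signs of DCG differences. We therefore assume $D(1)=1$ and $D(\infty)=0$. Then $D(r)=\Pr[Z\ge r]$, where $\Pr[Z=j+1]=w_j$. Define
$$\Phi(z)=\mathbb E\prod_{1\le i<Z}(1+z/i),\qquad\text{so that}\quad c_l=\Phi(-1-l). \tag{5}$$

In Definition 4, the step for $a$ multiplies $\prod_{i<K}(1+z/i)$ by $1+z/K$ with probability $K/a$. In conditional expectation it multiplies by $1+z/a$. Hence
$$\Phi_A(z):=\mathbb E\prod_{1\le i<K}(1+z/i)=\prod_{a\in A}(1+z/a). \tag{6}$$
For infinite $A$, use monotone convergence for $z\ge0$. The case $z=1$ gives $\mathbb EK<\infty$, and dominated convergence then covers complex $z$.

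Let $B^A_m$ be the polynomials (1) of $D_{A,1}$. Define the operator $\mathcal Dg(s)=(sg(s))'$, so that $\mathcal Ds^l=(l+1)s^l$. By (1), (5) and (6), for finite $A$,
$$B^A_m=\prod_{a\in A}(1-\mathcal D/a)\,(1-s)^m. \tag{7}$$

### D.1 Sufficiency

**Lemma 5.** *For continuous $G$ on $[0,1]$, the sequence $(\langle G,B^A_m\rangle)_{m\ge0}$ has at most $\mathrm{sc}(G)$ sign changes.*

*Proof.* By taking limits, we may assume $A$ is finite. Let $\lambda_1<\lambda_2<\cdots$ be the positive integers outside $A$. Define
$$P_0=0,\qquad P_1=s^{\lambda_1-1},\qquad P_i(s)=s^{\lambda_i-1}\int_s^1x^{-\lambda_i}P_{i-1}(x)\,dx\quad(i\ge2).$$
Then $(\lambda_i-\mathcal D)P_i=P_{i-1}$. For $i\ge1$, the function $P_i$ is positive on $(0,1)$, lies in the span of $s^{\lambda_1-1},\dots,s^{\lambda_i-1}$, and vanishes to order $i-1$ at $1$. By the Vandermonde determinant, the last two properties determine it up to a scalar.

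*Step 1: the numbers $e_i=\langle G,P_i\rangle$ have at most $\mathrm{sc}(G)$ sign changes.* We adapt Fekete's argument for iterated integrals. Let $G_0=G$ and $G_i(x)=\int_0^1t^{\lambda_i-1}G_{i-1}(tx)\,dt$. These averaging operators commute, so Fubini's theorem gives $e_i=G_i(1)$.

The function $x^{\lambda_i}G_i(x)$ vanishes at $0$ and has derivative $x^{\lambda_i-1}G_{i-1}(x)$. By the mean value theorem, any alternating sign pattern of $G_i$ on $(0,1]$ also occurs for $G_{i-1}$ on $(0,1)$.

Let $\sigma_i$ count the sign changes when we read $G_i$ on $(0,1]$ from left to right, followed by $e_{i-1},\dots,e_1$. The previous paragraph gives $\sigma_i\le\sigma_{i-1}\le\dots\le\sigma_1\le\mathrm{sc}(G)$. Since $\mathrm{sc}(e_i,\dots,e_1)\le\sigma_i$, this proves the step.

*Step 2: passing from $e_i$ to $d_m=\langle G,B^A_m\rangle$.* Let $i(L)=|\{1,\dots,L\}\setminus A|$ and $\Pi_L=\prod_{a\in A,\,a>L}(a-\mathcal D)$. For $L\ge1$, the polynomial
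$$\prod_{a\in A,\,a\le L}(a-\mathcal D)\,(1-s)^{L-1}$$
lies in the span of the $s^{\lambda_j-1}$ with $j\le i(L)$. It is zero if $i(L)=0$. Otherwise, each factor lowers the order of vanishing at $1$ by one and keeps the leading coefficient in $1-s$ positive. So it is a positive multiple of $P_{i(L)}$. By (7), $B^A_{L-1}$ is a positive multiple of $\Pi_LP_{i(L)}$.

Fix $M$ larger than every element of $A$. For $0\le L\le M+1$ consider the list
$$\Lambda_L=(x_1,\dots,x_{i(L)},d_L,\dots,d_M),\qquad x_j=\langle G,\Pi_LP_j\rangle .$$
We have just seen that $d_{L-1}$ is a positive multiple of $x_{i(L)}$, where $x_0=0$.

If $L\notin A$, then $\Lambda_{L-1}$ is $\Lambda_L$ with one entry multiplied by a positive number. If $L\in A$, then $\Lambda_{L-1}$ arises by replacing each $x_j$ with $x_{j-1}+(L-\lambda_j)x_j$ and inserting $d_{L-1}$ after these entries. Here $L-\lambda_j>0$. This amounts to inserting positive combinations between neighbors, rescaling, and deleting entries, none of which adds a sign change.

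Thus $\mathrm{sc}(\Lambda_0)\le\mathrm{sc}(\Lambda_{M+1})$. The first list is $(d_0,\dots,d_M)$, and the second is an initial segment of $(e_i)$. ∎

Now let $\Theta$ be any random variable in $(0,1]$, independent of $K$, and let $D(r)=\Pr[\mathrm{Bin}(r-1,\Theta)<K]$. Binomial thinning and (3) give $B_m(s)=\mathbb E[\Theta B^A_m(\Theta s)]$. Extending a gap $G$ by zero beyond $1$, we get
$$\langle G,B_m\rangle=\langle\tilde G,B^A_m\rangle,\qquad\tilde G(y)=\mathbb E\,G(y/\Theta). \tag{8}$$

*Proof of sufficiency.* The factor $\theta$ in $\Theta$ only rescales the argument of $G$. A factor $e^{-\xi/\beta}$ acts by
$$G\mapsto\beta y^\beta\int_y^\infty G(x)x^{-\beta-1}dx. \tag{9}$$
The integral vanishes at $y=1$, so by the mean value theorem (9) adds no sign change. Iterating and passing to the limit gives $\mathrm{sc}(\tilde G)\le\mathrm{sc}(G)$. Lemma 5 and Proposition 1 finish the proof. ∎

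We also need a version for a bounded number of crossings. A density $\chi$ is *totally positive of order $q$* if all minors of order at most $q$ of the kernel $\chi(t-t')$ are nonnegative.

**Lemma 6.** *Let $D(r)=\mathbb E(1-\Theta)^{r-1}$, where $\Theta\in(0,1]$ and $-\log\Theta$ has a density that is totally positive of order $k+1$. Then $R_D(j)=j$ for $j\le k$.*

*Proof.* In the variable $-\log y$, the map $G\mapsto\tilde G$ is convolution with this density. Such a kernel adds no sign change to a function that has at most $k$ of them [12, Chapter 5, Theorem 3.1]. Apply (8) and Lemma 5 with $A=\emptyset$. ∎

### D.2 Necessity

Let $\Gamma_Z$ be a sum of $Z$ independent standard exponentials. Its density $W$ satisfies
$$W(x)=e^{-x}\sum_jw_j\frac{x^j}{j!},\qquad W(xs)=e^{-x}\sum_mB_m(s)\frac{x^m}{m!}. \tag{10}$$
Let $\phi(t)=e^tW(e^t)$ be the density of $\log\Gamma_Z$.

**Lemma 7.** *Let $g$ be a bounded continuous function on $\mathbb R$, or a finite combination of point masses, with at most $k$ sign changes. Then $\mathrm{sc}(\phi*g)\le R_D(k)$.*

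*Proof.* By approximation and translation, assume that $g$ is continuous and piecewise linear, with compact support in $(0,\infty)$. Put $G(s)=g(-\log s)$. By (10),
$$(\phi*g)(\log x)=xe^{-x}\sum_m\langle G,B_m\rangle\,x^m/m!.$$
Descartes' rule of signs for power series gives the bound. ∎

Suppose from now on that $D$ is stable.

*Step 1: a product formula.* We use Schoenberg's theorem [10; 11, Chapter IV]. If a probability density $\phi$ satisfies $\mathrm{sc}(\phi*g)\le\mathrm{sc}(g)$ for all bounded continuous $g$, then in a strip around the imaginary axis
$$\int e^{zt}\phi(t)\,dt=e^{cz^2+bz}\prod_i\frac{e^{-\epsilon_iz}}{1-\epsilon_iz},$$
where $c\ge0$, the numbers $b,\epsilon_i$ are real, and $\sum\epsilon_i^2<\infty$. By Lemma 7 this applies to our $\phi$. The left side is $\mathbb E\,\Gamma_Z^z=\Gamma(1+z)\Phi(z)$.

For $\operatorname{Re}z\le0$ we have $|1+z/j|^2\le1+|z|^2/j^2$. By (5) and the product formula for $\sinh$, the function $\Phi$ is analytic in the open left half-plane, where
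$$|\Phi(z)|\le e^{\pi|z|/2}. \tag{11}$$
So the negative poles of Schoenberg's product are simple and lie at integers. Let $A$ be the set of positive integers $a$ for which $-a$ is not a pole. Let $\beta_1\le\beta_2\le\cdots$ be the positive poles, with multiplicity. The Weierstrass product for $1/\Gamma$ gives, for some real $b'$,
$$\Phi(z)=e^{cz^2+b'z}\prod_{a\in A}(1+z/a)e^{-z/a}\prod_i\frac{e^{-z/\beta_i}}{1-z/\beta_i}.$$

*Step 2: summability.* On the ray $z=t(-1+\mathrm i)$, $t>0$,
$$\log|\Phi(z)|=-b't+\sum_{a\in A}\rho_-(t/a)+\sum_i\rho_+(t/\beta_i),\qquad\rho_\pm(y)=y\mp\tfrac12\log(1\pm2y+2y^2).$$
Both $\rho_\pm$ are nonnegative for $y\ge0$, since $1+2y+2y^2\le e^{2y}$ and $1-2y+2y^2\ge e^{-2y}$. Both are asymptotic to $y$ at infinity. Divide by $t$ and apply Fatou's lemma and (11). This gives $\sum_A1/a+\sum_i1/\beta_i<\infty$.

On the ray $z=t(-2+\mathrm i)$ we then have $\log|\Phi(z)|=3ct^2+O(t)$. So (11) forces $c=0$. Hence, for some $\theta>0$,
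$$\Phi(z)=\theta^{-z}\,\Phi_A(z)\prod_i(1-z/\beta_i)^{-1}. \tag{12}$$

*Step 3: $\theta\le1$.* We remove the poles one at a time. For each finite $q$ not exceeding the number of $\beta_i$, let $W_q$ be the density of $\theta^{-1}\Gamma_K\exp(\sum_{i>q}\xi_i/\beta_i)$. Its $z$-th moment is $\Gamma(1+z)\Phi_q(z)$, where $\Phi_q$ is (12) with the factors $i\le q$ omitted. In particular $W_0=W$.

Multiplying a random variable by $e^{\xi/\beta}$ turns its density $V$ into $\beta x^{-\beta-1}\int_0^xy^\beta V(y)\,dy$. The operator $1+\mathcal D/\beta$ undoes this. By (10),
$$W_q(x)=e^{-x}\sum_mw^{(q)}_m\frac{x^m}{m!},\qquad w^{(q)}_m=\Big(\prod_{i\le q}(1+\mathcal D/\beta_i)B_m\Big)(1).$$
These sequences have two properties.

(i) *Every linear combination of $w^{(0)},\dots,w^{(q)}$ has at most $q$ sign changes.* It has the form $m\mapsto\sum_{j\le q}\gamma_jB_m^{(j)}(1)$. Approximate the derivatives by finite differences on $q+1$ points of $(0,1)$, and the point masses by tents. The sequence is then a limit of sequences $\langle G,B_m\rangle$ with $\mathrm{sc}(G)\le q$.

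(ii) *If $l<q$ and $\gamma_l\neq0$, then $\sum_{j=l}^q\gamma_jw^{(j)}$ has infinitely many terms with the sign of $\gamma_l$.* Otherwise $\gamma_l\sum_j\gamma_jW_j$ is bounded above by $e^{-x}$ times a polynomial. Its $z$-th moment is then bounded above as $z\uparrow\beta_{l+1}$. But that moment is $\Gamma(1+z)\Phi_l(z)(\gamma_l^2+o(1))$, which tends to $+\infty$.

Suppose $w^{(q)}$ had a sign change. Add successively small multiples of $w^{(q-1)},\dots,w^{(0)}$. Each addition preserves the finite alternating subsequence found so far. By (ii), its sign can be chosen to lengthen that subsequence by one. We reach $q+1$ sign changes, contradicting (i). Since $W_q$ is a density, it follows that $w^{(q)}\ge0$.

By (1) and (5), $w^{(q)}_m=\sum_l(-1)^l\binom ml\Phi_q(-1-l)$. Removing all poles, in the limit if there are infinitely many, gives $\bar w_m:=\theta B^A_m(\theta)\ge0$. By (10), the density of $\Gamma_K/\theta$ is $e^{-x}\sum_m\bar w_mx^m/m!$. Choose $m$ with $\bar w_m>0$. Taking moments gives, for $z>0$,
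$$\theta^{-z}\Phi_A(z)\ge\bar w_m\prod_{j\le m}(1+z/j)\ge\bar w_m.$$
Since $\sum_A1/a<\infty$, we have $\log\Phi_A(z)=o(z)$ as $z\to\infty$. Hence $\theta\le1$.

The parameters now define a patience discount. Its coefficients in (1) are $\Phi_A(-1-l)\,\mathbb E\Theta^{l+1}$, which equal $c_l$ by (5) and (12). The $c_l$ determine the $w_j$, so $D=D_{A,\Theta}$. ∎

## E Proofs of Theorems 2, 5 and 6

*Proof of Theorem 2.* Normalize $D$ as in Appendix D, and suppose it is not $O(r^{-\epsilon})$ for any $\epsilon>0$. We have
$$\Pr[\Gamma_Z>r/2]\ge D(r)\Pr[\Gamma_r>r/2]=(1-o(1))D(r).$$
So the tail $\bar\phi(t)=\int_t^\infty\phi$ does not decay exponentially. Consider finite sums
$$H=-\phi+\sum_ix_i\,\phi(\cdot-t_i),\qquad x_i,t_i>0,\quad\sum_ix_i<1.$$
By Lemma 7, $\mathrm{sc}(H)\le R_D(1)$.

Each such $H$ is negative at arbitrarily large points. This is clear for $H=-\phi$. In the other cases, failure would give $\bar\phi(t)\le(\sum x_i)\,\bar\phi(t-\max t_i)$ for all large $t$, and hence exponential decay.

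Suppose $H$ alternates in sign on a finite set of points and is negative at the last one. Since $\phi$ is integrable, there is a later point $t'>0$ with $\phi(t')$ as small as we wish. Add the term $2\phi(t')\phi(\cdot-t')/\phi(0)$. The new function is positive at $t'$. The earlier signs persist because $\phi\le1$ on $(-\infty,0]$, and we still have $\sum x_i<1$. The new function is again negative at some later point. Repeating this shows that $R_D(1)=\infty$. ∎

*Proof of Theorem 5(a).* By Theorem 4, assume $D=D_{A,\Theta}$. Take a nonzero smooth $\psi$ with compact support in $(\frac12,1)$, and put
$$G=\epsilon\prod_{\beta_i\le2}\Big(1-\frac s{\beta_i}\frac d{ds}\Big)\psi.$$
The product is finite, and each factor is inverted by (9). So $G\ne0$ and $\tilde G(y)=\epsilon\,\mathbb E\psi(y/\Theta')$, where $\Theta'$ omits the factors with $\beta_i\le2$.

Since $\mathbb E\,\Theta'^{-2}<\infty$, we get $|\tilde G(y)|=O(\Pr[\Theta'<2y])=O(y^2)$. A beta integral gives
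$$\langle y^2,B^A_m\rangle\le\frac{\mathbb E[K(K+1)]}{(m+1)(m+2)(m+3)},\qquad\mathbb E[K(K+1)]=2\Phi_A(2)<\infty.$$

Let $f_0$ have relevance curve $\frac12+G'$, with $\epsilon$ small. Let $f_1$ be a random score independent of everything else. Write $\Delta_n$ for the difference of their DCG values. By Lemma 1 and (8), $\mathbb E\Delta_n=O(1/n)$.

Fix $j$ with $w_j>0$, and let $n\ge j+2$. Exchanging ranks $j+1$ and $j+2$ in the list of $f_1$ preserves the law of $\Delta_n$. With probability $\frac12$ it changes $\Delta_n$ by $\pm w_j$. So $\mathbb E|\Delta_n|\ge w_j/4$.

For large $n$, the positive and negative parts of $\Delta_n$ therefore both have mean bounded away from zero. Since $|\Delta_n|\le n$, each function wins with probability $\Omega(1/n)$. This excludes consistent distinguishability. ∎

*Proof of Theorem 5(b).* Put $\alpha=k+\frac12$. Up to scaling, $D(r)=\mathbb E(1-\Theta)^{r-1}$, where $-\log\Theta$ has density proportional to $v_+^\alpha e^{-v/4}$. Karlin [13] proved that $(t-t')_+^\alpha$ is totally positive of order $q$ whenever $\alpha\ge q-2$. The exponential factor does not change the signs of minors. Lemma 6 gives $R_D(j)=j$ for $j\le k$.

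For distinguishability we use the logarithmic moments of [1]. Let $G\ne0$ be a gap. Since $|G(s)|\le s$, the function $g(s)=G(s)s^{-5/4}$ lies in $L^2[0,1]$. The powers of $\log s$ span a dense subspace of $L^2[0,1]$ [1, Claim 7]. So there is a least $j\ge0$ with $\mu_j=\langle g,\log^js\rangle\ne0$.

Uniformly for $x\ge0$, the function $(1-x)_+^\alpha$ differs from its Taylor polynomial of degree $j$ by $O(x^{j+1})$. Thus, with $t=\log(1/y)\to\infty$ and a constant $C>0$,
$$\tilde G(y)=Cy^{1/4}t^\alpha\int_0^1g(s)\Big(1+\frac{\log s}t\Big)_+^\alpha ds\ \sim\ C\binom\alpha j\mu_j\,y^{1/4}t^{\alpha-j}.$$
The coefficient is nonzero because $\alpha$ is not an integer. So near $0$, the function $\tilde G$ has a fixed sign and $|\tilde G(y)|\ge y^{1/3}$.

By (8) with $B^\emptyset_m=(1-y)^m$, the expected DCG difference eventually has that sign and size $\Omega(n^{2/3})$. Replacing one item changes each DCG by at most $2D(1)$. McDiarmid's inequality bounds the probability of a tie or a wrong sign by $\exp(-\Omega(n^{1/3}))$. The sum of these bounds over $n\ge N$ is $N^{-\omega(1)}$. ∎

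*Proof of Theorem 6.* If $D(2)=0$, then NDCG is the label of the top item. Hence $R_D^*=R_D$, and Theorem 4 applies.

Suppose now that $D(2)>0$ and $R^*_D(k)=k$ for all $k$. Call a matrix $\mathbf M$ *variation diminishing* if $\mathrm{sc}(\mathbf Mv)\le\mathrm{sc}(v)$ for all $v$. We use Motzkin's theorem (see [17]): in such a matrix, two minors of the same order cannot have opposite signs if that order is less than the rank.

Fix $p=\frac12$. The kernel in Lemma 1(b) depends on $u$ and $s$ only through $x=\int_0^su$ and $y=s-x$. Expanding $w_J=\sum_l(-1)^lc_l\binom Jl$ gives
$$\mathcal K_m(x,y)=\sum_{l\le m}(-1)^lc_l\binom ml\sum_{i\le l}\binom lix^iy^{l-i}\,\mathbb E\,h_{i+\mathrm{Bin}(m-l,1/2)}. \tag{13}$$

Any finite chain of points in $(0,\frac12)^2$, strictly increasing in both coordinates, arises from a piecewise constant $u$ with values in $(0,1)$. Applying Lemma 1(b) to narrow tents shows that the matrix $(\mathcal K_m(x_j,y_j))_{m\le M,\,j}$ is variation diminishing. By continuity, the same holds for nondecreasing chains in $[0,\frac12]^2$.

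Let $l\ge1$ be the least positive index with $c_l\ne0$. Define two sequences, equal to zero for $m<l$, by
$$F_1(m)=\binom ml\mathbb Eh_{\mathrm{Bin}(m-l,1/2)},\qquad F_2(m)=\binom ml\mathbb Eh_{l+\mathrm{Bin}(m-l,1/2)}.$$
They are linearly independent. Otherwise $h_{j+l}=\gamma h_j$ for all $j$, where $\gamma=h_l/h_0<1$ because $D(2)>0$. This contradicts $h_j\ge1/((j+1)D(1))$.

Consider the chain
$$z_0=(0,0),\quad z_1=(0,\epsilon^3),\quad z_2=(\epsilon^2,\epsilon^3),\quad z_3=(\epsilon^2,\epsilon),$$
followed by four fixed points on the diagonal. On the diagonal, $\mathcal K_m(s/2,s/2)$ is a positive multiple of $B_m(s)$. So the four points and $M$ can be chosen to make the rank at least $4$. Take $M$ large enough that $F_1,F_2$ are independent on $m\le M$.

By (13), as $\epsilon\to0$ the columns
$$\frac{\mathcal K(z_j)-\mathcal K(z_0)}{(-1)^lc_l\,\epsilon^{(4-j)l}},\qquad j=1,2,3,$$
converge to $F_1,F_2,F_1$ respectively.

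If $c_0\ne0$, then $\mathcal K(z_0),F_1,F_2$ are independent, since only the first is nonzero at $m=0$. On three suitable rows, the minors with columns $(z_0,z_1,z_2)$ and $(z_0,z_2,z_3)$ have opposite signs for small $\epsilon$. If $c_0=0$, then $\mathcal K(z_0)=0$, and the same holds on two suitable rows for the columns $(z_1,z_2)$ and $(z_2,z_3)$. Both cases contradict Motzkin's theorem. ∎
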